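# Within-Batch Fairness Can Force Square-Root Regret on a Fixed Population

Claude

*Autonomous unpublished manuscript*

## Abstract

En, Faenza, Lodi and Muñoz (2026) study online allocation in which $T$ batches of $S$ i.i.d. agents arrive, and similar agents in a batch must receive similar expected values. Their algorithm has regret $O(S\sqrt T)$. The model has finitely many types, and without fairness such problems have bounded regret at all capacities. One might therefore expect a far better bound once the *population* (types, metric and arrival probabilities) is fixed. We show that the factor $\sqrt T$ has to stay.

For every fairness coefficient we construct one population, with eight types and four facilities, on which suitably chosen capacities force regret $\Omega(\sqrt{ST})$ whenever $T$ is large and $S\ge C\log T$. This holds even if the distribution is known and allocations are divisible. The rate is tight: for every fixed population, with capacities $\Omega(ST)$ and $S$ at least a constant multiple of $\log T$, we obtain regret $O(\sqrt{ST})$ without knowing the distribution, using lotteries that are correlated within a batch. A second population, with two types of indivisible agents, forces regret $\Omega(\sqrt T/S)$ at a suitable capacity for every $S\ge2$. The rate of En et al. is thus optimal for each constant batch size $S\geq 2$.

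## 1 Introduction

Many allocation systems receive their clients in groups. A resettlement agency, for instance, places each week's families in host communities whose capacities must last the year. En et al. (2026) model this with $T$ batches of $S$ agents, drawn independently from finitely many types. They require a Lipschitz form of fairness: within a batch, the expected values of two agents may differ by at most their distance divided by a coefficient $\gamma$. Their algorithm, based on the dual mirror descent of Balseiro et al. (2020), loses $O(S\sqrt T)$ against the best fair allocation in hindsight. This is their Theorem 2 with the step size optimized. They prove no lower bound.

There is good reason to suspect that this guarantee is loose. Mirror descent also gives a square-root bound without fairness, and there the truth is much smaller. For any fixed distribution over finitely many types, the regret can be bounded by a constant independent of the horizon and the capacities (Vera and Banerjee, 2021). The usual square-root lower bound avoids this result by letting the distribution change with the horizon. This leads to the following question.

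> *For a fixed population of agents, does bounded regret survive the fairness constraint? If it does not, how fast can the regret grow with $S$ and $T$?*

It does not survive. Fairness ties together the decisions for different types, so the value of a decision depends on the random composition of the batch. Fairness can also force the use of lotteries, whose outcomes disturb the budget. Each effect yields a square-root lower bound.

### Main Contributions

**1. A lower bound for large batches.** Our main result is a construction in which every agent takes one seat at one facility.

**Theorem** (Informal version of Theorem 1). *For every $\gamma>0$ there is a single population such that, for all large $T$ and all $S\ge C\log T$, some capacities of order $ST$ force regret $\Omega(\sqrt{ST})$ on every fair online algorithm.*

Only the capacities depend on $S$ and $T$. Without fairness, the same population has regret $O(1)$ at every capacity vector.

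**2. A lower bound for small batches.** Two agents per batch already rule out any improvement in the dependence on $T$.

**Theorem** (Informal version of Theorem 2). *For every $\gamma>0$ there is a population with two types of indivisible agents such that, for all $S\ge2$ and $T\ge64$, some capacity forces regret $\Omega(\sqrt T/S)$.*

**3. A matching algorithm for large batches.** En et al. remark that tight fairness constraints can make a batch act like one large agent, so that regret grows linearly in $S$. For a fixed population and large batches, a factor $\sqrt S$ can always be saved.

**Theorem** (Informal version of Theorem 3). *For every fixed population and capacities $\Omega(ST)$, a fair algorithm that does not know the arrival probabilities has regret $O(\sqrt{ST})$ when $S\ge C\log T$. The constants depend on the population, and the algorithm correlates the lotteries within a batch.*

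The worst growth rate over fixed populations is therefore $\sqrt{ST}$ for $S\ge C\log T$, and $\sqrt T$ for constant $S\ge2$. When $S$ grows but stays below $C\log T$, we do not determine the dependence on $S$. There the bounds $\sqrt T/S$ and $S\sqrt T$ differ by a factor $O(\log^2T)$.

### Technical Overview

**Forcing regret.** A square-root lower bound usually needs rare borderline decisions whose correct answer depends on the future. A fixed population has no rare types, so we use the capacities to create rare borderline *batches*.

We arrange four classes of agents around a cycle of four facilities. Given prices for the seats, each class is served according to a threshold on its composition. Holding three of the thresholds fixed leaves a line of prices. As the prices move a constant distance along this line, the fourth threshold moves only slightly, and it lies in the tail of the composition distribution. About $\sqrt{T\log T}$ batches fall between its two positions, and a wrong decision on one costs about $\sqrt{S/\log T}$. Ordinary fluctuations in the second half of the horizon determine which position was correct.

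**Avoiding further regret.** Applying one allocation rule to $\sqrt T$ too many batches misplaces $S\sqrt T$ units of resource. Our algorithm fixes in advance exactly how often each rule is used. The remaining errors come from differences between batches, which have order $\sqrt S$.

### Related Work

Lipschitz fairness originates with Dwork et al. (2012), and our model is that of En et al. (2026). Batching without fairness is studied by Xu et al. (2024).

Bounded regret with finitely many types was proved by Arlotto and Gurvich (2019) for the multisecretary problem, by Bumpensanti and Wang (2020) for network revenue management, and by Vera and Banerjee (2021) for packing and matching. Li et al. (2024) obtain it for packing with an unknown distribution.

Arlotto and Gurvich also show that a borderline type of probability about $T^{-1/2}$ forces regret $\Omega(\sqrt T)$. Our proof of Theorem 1 ends with their kind of argument, in which two likely futures call for opposite decisions. The new part is to produce this situation from a distribution that does not depend on $S$ or $T$. For fixed continuous distributions, Besbes et al. (2025) and Zhang (2026) prove polynomial lower bounds with exponents below $1/2$. Chen et al. (2026) obtain $\Omega(\sqrt T)$ with fixed finite support in a different model, where resources are replenished over time.

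Theorem 2 uses the known fact that fluctuations at a kink of a linear program cost order $\sqrt T$ (Vera and Banerjee, 2021, Proposition 1). Ordinarily the hindsight benchmark pays this cost too. Here the fluctuations come from the algorithm's own lotteries. Theorem 3 combines booking limits (Cooper, 2002), doubling epochs (Agrawal et al., 2014) and systematic sampling (Madow, 1949).

### Organization

Section 2 gives the model and the two populations. Sections 3 and 4 prove the lower bounds, and Section 5 presents the algorithm. Proofs of supporting lemmas are in the appendices.

## 2 Preliminaries

**Input.** A *population* consists of finite sets $U$ of types and $V$ of facilities, $N$ resources, and the following data.

- Each type $u$ has a probability $p_u>0$, weights $w_u\in(0,1]^V$, and a consumption matrix $b_u\in\mathbb N^{V\times N}$.
- A metric $d$ on $U$ satisfies $d(u,u')\ge\|w_u-w_{u'}\|_\infty$. Types with different consumption matrices have distance at least some $\underline d>0$.

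An instance adds a coefficient $\gamma>0$, a batch size $S$, a horizon $T$, and capacities $B\in\mathbb N^N$. In each period $t\in[T]$, $S$ agents arrive, with types $u_{ts}$ drawn independently from $p$.

**Allocations and constraints.** After seeing batch $t$, a possibly randomized algorithm chooses lotteries $x_{ts}\in\mathbb R_+^V$ with $\|x_{ts}\|_1\le1$. It is *$\gamma$-fair* if it always satisfies
$$\gamma\big(w_{u_{ts}}^\top x_{ts}-w_{u_{ts'}}^\top x_{ts'}\big)\le d(u_{ts},u_{ts'})\qquad\text{for all }s,s'\in[S].\tag{1}$$
Before the next batch, an assignment is drawn whose marginals, conditional on everything so far, are these lotteries. Total realized consumption must never exceed $B$.

We allow the draws within a batch to be correlated. This only strengthens the lower bounds, and Theorem 3 makes use of it. In the *divisible* relaxation, the $x_{ts}$ are themselves the assignment.

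**Benchmark.** For a given arrival sequence, $\gamma\text{-FAIR}$ is the largest total weight of a fractional allocation that satisfies (1) in every batch and consumes at most $B$. The *regret* of an algorithm is $\mathbb E[\gamma\text{-FAIR}]$ minus its expected total weight.

Let $\bar x$ be the expected assignment of an algorithm given all arrivals. By linearity, $\bar x$ is feasible for $\gamma\text{-FAIR}$. Hence the regret is nonnegative conditional on every arrival sequence. Also, $\bar x_t$ depends only on the first $t$ batches. Both facts hold in the divisible relaxation as well.

**Notation.** We write $\rho=B/(ST)$, $p_{\min}=\min_up_u$, and $\bar b$ for the largest entry of any $b_u$. The relation $f\asymp g$ means $f=\Theta(g)$. Implicit constants never depend on $S$ or $T$.

### 2.1 Examples

**Example 2.1 (A cycle of four facilities).** Let $\eta=\min\{1/50,\gamma/3\}$. There are facilities $1,2,3,4$, indexed modulo 4. Each has its own supply of seats, and an assigned agent takes one seat.

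There are four *classes*, with probabilities $P_1=1/2$ and $P_2=P_3=P_4=1/6$. Class $i$ consists of two types.

| Type | Probability | Home facility | Weight at home | Weight elsewhere |
|---|---|---|---|---|
| $H_i$ | $P_i(1+\eta)/2$ | $i$ | $(1+\eta)/2$ | $(1-2\eta)/2$ |
| $L_i$ | $P_i(1-\eta)/2$ | $i+1$ | $(1-\eta)/2$ | $(1-2\eta)/2$ |

Set $d(H_i,L_i)=\gamma/2$, and let types in different classes have distance $\gamma$. This is a valid metric, since weights differ by at most $3\eta/2\le\gamma/2$.

**Example 2.2 (Singles and couples).** There is one facility with one resource. An agent is a *single*, who needs one unit, or a *couple*, who needs two. Each type has probability $1/2$ and weight 1. Their distance is $\gamma/2$, so their admission probabilities in a batch may differ by at most $1/2$.

Without (1), these are an online matching problem and an online packing problem. Both then have regret bounded uniformly in the horizon and capacities (Vera and Banerjee, 2021).

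## 3 A Lower Bound for Large Batches

This section proves the main result.

**Theorem 1.** *Fix $\gamma>0$ and the population of Example 2.1. There are $c,C,T_0>0$, depending only on $\gamma$, such that for all $T\ge T_0$ and $S\ge C\log T$ there are capacities with $\rho\in[1/12,1/3]^4$ at which every $\gamma$-fair online algorithm has regret at least $c\sqrt{ST}$. This holds even if $p$ is known and allocations are divisible.*

Throughout this section and Appendix A we double all weights, which doubles the regret. Fairness then says that agents of one type in a batch get equal values, and that the values of $H_i$ and $L_i$ differ by at most 1. The constraints between classes are vacuous.

A constant $\kappa\in(0,1]$ is chosen at the end of the proof, and $C,T_0$ are then taken sufficiently large. Implicit constants do not depend on $\kappa$, $C$ or $T_0$. The four lemmas below are proved in Appendix A.

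**Groups and levels.** A *group* is the set of agents of one class $i$ in one batch. If it has $n_H$ agents of type $H_i$ and $n_L$ of type $L_i$, put
$$h=\frac{n_H}{1+\eta},\qquad \ell=\frac{n_L}{1-\eta},\qquad R=\frac h\ell,$$
with $R=\infty$ if $\ell=0$. Call the group *regular* if $|n_H+n_L-P_iS|\le S/30$. By Hoeffding's inequality, a group is irregular with probability at most $2e^{-S/450}\le1/T$. A regular group with $R\in[1/2,2]$ has $h,\ell\asymp S$.

The allocation at *level* $y\in[0,1]$ uses only home facilities. It gives value $1+\eta y$ to each $H_i$ and value $\eta y$ to each $L_i$. It is fair, and it uses $(1+\eta y)h$ seats at facility $i$ and $\eta y\ell$ seats at facility $i+1$.

For $z\in[1/2,3/2]^4$, price a seat at facility $i$ at $\mu_i=1+\eta-\eta z_i$. The *net value* of an allocation is its weight minus the price of its seats. At level $y$, a group has net value $\eta z_ih+\eta^2yg$, where
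$$g=z_i(h-\tau_i\ell),\qquad \tau_i=\frac{2-z_{i+1}}{z_i}.$$

**Lemma 4.** *For every fair allocation of a group there is $y\in[0,1]$ such that, for all $z\in[1/2,3/2]^4$, its net value is at most that of level $y$.*

The largest net value of a group is therefore $\eta z_ih+\eta^2g^+$. Define the *loss* of an allocation on the group as its shortfall from this value. The loss is at least $\eta^2(g^+-yg)\ge0$, with equality for the allocation at level $y$.

Let $D$ be $\mu^\top B$ plus the sum of the largest net values of all groups. Every fair allocation satisfies
$$\text{weight}=D-\text{total loss}-\mu^\top(\text{unused seats}).\tag{2}$$

**Two price vectors.** For a parameter $r>0$, let
$$\omega=\frac1{\sqrt{S\log T}},\qquad \sigma=\frac{1+r+3\omega}{1+\omega}.$$
For $\lambda\in\{2/3,1\}$, define
$$z^\lambda=\big(\lambda,\ (1+\omega)(2-\sigma\lambda),\ \sigma\lambda,\ 2-\lambda\big),$$
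and write $D^\lambda$ for the corresponding value of $D$. The thresholds are
$$\tau_1=1+r+3\omega-\frac{2\omega}\lambda,\qquad \tau_2=\frac1{1+\omega},\qquad \tau_3=\frac1\sigma,\qquad \tau_4=1.$$
Only $\tau_1$ depends on $\lambda$. It equals $1+r$ at $\lambda=2/3$ and $1+r+\omega$ at $\lambda=1$.

The derivative of $z^\lambda$ in $\lambda$ is $\nu=(1,-(1+\omega)\sigma,\sigma,-1)$. Direct substitution gives
$$\nu_ih+\nu_{i+1}\ell=\begin{cases}\nu_i(h-\tau_i\ell),&i=2,3,4,\\ (h-\tau_1\ell)-2\omega\ell/\lambda,&i=1.\end{cases}\tag{3}$$
For $i=2,3,4$, the *windows* of class $i$ are the intervals $[\tau_i-\kappa\omega,\tau_i)$ and $[\tau_i,\tau_i+\kappa\omega]$.

**Lemma 5.** *There is $r\asymp\sqrt{(\log T)/S}$ with the following properties.*

*(a) For every interval $J\subseteq[1+r,1+r+\omega]$ of length at least $\omega/3$, a group of class 1 is regular and has $R\in J$ with probability $\Theta(\sqrt{(\log T)/T})$.*

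*(b) For $i=2,3,4$ and each window $J$ of class $i$, a group of class $i$ is regular and has $R\in J$ with probability $\Omega(\kappa T^{-1/4})$.*

Fix this $r$. Both $r$ and $\omega$ are small when $C$ is large. Hence $z^\lambda\in[1/2,3/2]^4$, and all $\tau_i$ and $|\nu_i|$ lie in $[0.9,1.1]$.

**Capacities.** The *threshold allocation* for $\lambda$ puts a group at level 1 if $R\ge\tau_i$ and at level 0 otherwise. It has zero loss at $z^\lambda$. Let $c_t^\lambda\in\mathbb R^4$ be the seats it uses in batch $t$, and set
$$B=\big\lceil T\,\mathbb E[c_1^1]\big\rceil,\qquad e^\lambda=B-\sum_{t=1}^Tc_t^\lambda.$$
Since $\mathbb Eh=\mathbb E\ell=P_iS/2$ in class $i$, we have $\rho\in[1/12,1/3]^4$.

**Lemma 6.** *For both values of $\lambda$:*

*(a) $\|\mathbb Ee^\lambda\|_\infty=O(S\sqrt{T\log T})$ and $|\mathbb E\,\nu^\top e^\lambda|=O(\sqrt{ST})$.*

*(b) $\nu^\top c_t^\lambda$ has variance $\Theta(S)$ and third absolute central moment $O(S^{3/2})$.*

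The residual $e^\lambda$ can be much larger than $\sqrt{ST}$. The last lemma shows that in hindsight only its component along $\nu$ is costly.

**Lemma 7.** *Fix the arrivals, $\lambda$, and a number $\Lambda\ge\|e^\lambda\|_\infty$. Suppose that for each of the six windows, the groups of its class with $R$ in the window have total $h$ at least $7\Lambda/\eta$. If $\nu^\top e^\lambda\ge44\kappa\omega\Lambda$, then*
$$\gamma\text{-FAIR}\ge D^\lambda-4\,\nu^\top e^\lambda.$$

*Proof of Theorem 1.* Fix an algorithm, and let $\bar x$ be its expected assignment given the arrivals.

**Step 1: the first half is wrong for one price vector.** Call a group of class 1 *contested* if it is regular and
$$1+r+\omega/3\le R\le1+r+2\omega/3.$$
Such a group has $g\ge\frac29\omega\ell$ at $z^{2/3}$ and $g\le-\frac13\omega\ell$ at $z^1$. If $y$ is the level that Lemma 4 gives for $\bar x$, the two losses of the group sum to at least
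$$\eta^2\omega\ell\Big(\tfrac29(1-y)+\tfrac13y\Big)\ge\tfrac29\eta^2\omega\ell=\Omega(\omega S).$$

By Lemmas 5(a) and 6(b) and Chebyshev's inequality, there is an event $\mathcal G$ of probability at least $1/2$, determined by the first $\lfloor T/2\rfloor$ batches, on which:

- these batches contain $\Omega(\sqrt{T\log T})$ contested groups;
- for both $\lambda$, the sum of $\nu^\top c_t^\lambda$ over these batches is within $O(\sqrt{ST})$ of its mean.

Note that $\omega S\sqrt{T\log T}=\sqrt{ST}$. So there is a constant $\varepsilon>0$ such that, on $\mathcal G$, the loss of $\bar x$ in the first half is at least $9\varepsilon\sqrt{ST}$ for some $\lambda^*\in\{2/3,1\}$. We choose $\lambda^*$ as a function of the first half. By (2),
$$\text{weight}(\bar x)\le D^{\lambda^*}-9\varepsilon\sqrt{ST}\qquad\text{on }\mathcal G.\tag{4}$$

**Step 2: the second half may favor that price vector.** Condition on a first half in $\mathcal G$. By Lemma 6(a), $\nu^\top e^{\lambda^*}$ is a number of size $O(\sqrt{ST})$ minus a centered sum of $\lceil T/2\rceil$ i.i.d. variables. By Lemma 6(b), this sum has variance $\Theta(ST)$, and its Berry–Esseen error is $O(T^{-1/2})$. For large $T$, the event
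$$\varepsilon\sqrt{ST}\le\nu^\top e^{\lambda^*}\le2\varepsilon\sqrt{ST}\tag{5}$$
therefore has conditional probability at least a constant $\pi_0>0$.

**Step 3: the hindsight optimum.** Let $\Lambda=KS\sqrt{T\log T}$, where the constant $K\ge1$ is large enough that $\|\mathbb Ee^\lambda\|_\infty\le\Lambda/2$ for both $\lambda$. Choose $\kappa=\min\{1,\varepsilon/(44K)\}$, so that $44\kappa\omega\Lambda\le\varepsilon\sqrt{ST}$.

Each coordinate of $e^\lambda$ has variance at most $S^2T$. Thus $\|e^\lambda\|_\infty\le\Lambda$ for both $\lambda$, except with probability $O(1/\log T)$. By Lemma 5(b) and Chebyshev's inequality, every window has total $h$ at least $\Omega(\kappa ST^{3/4})$, except with probability $O(\kappa^{-1}T^{-3/4})$. For large $T$, this total exceeds $7\Lambda/\eta$, and the exceptional probabilities sum to at most $\pi_0/4$.

With probability at least $\pi_0/4$, then, (4), (5) and the hypotheses of Lemma 7 all hold. In that case $\gamma\text{-FAIR}\ge D^{\lambda^*}-8\varepsilon\sqrt{ST}$, so the conditional regret is at least $\varepsilon\sqrt{ST}$. On all other arrival sequences it is nonnegative. Undoing the doubling of weights gives the theorem with $c=\pi_0\varepsilon/8$. ∎

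## 4 A Lower Bound for Small Batches

A small batch has too few possible compositions for the preceding construction. We now use the randomness of the lotteries instead.

**Theorem 2.** *There is an absolute constant $c>0$ with the following property. For the population of Example 2.2 and all $S\ge2$ and $T\ge64$, there is a capacity with $\rho\ge1/2$ at which every $\gamma$-fair online algorithm has regret at least $c\sqrt T/S$, even if it knows $p$.*

Unlike Theorem 1, this result needs indivisible agents, and it needs the lotteries to be fair conditional on earlier draws. We use the following inequality.

**Lemma 8** (Burkholder, 1973). *Let $M$ be the sum of martingale differences $m_1,\dots,m_T$. For every $a>0$,*
$$a\,\Pr\Big[\sum_tm_t^2\ge a^2\Big]\le3\,\mathbb E|M|.$$

*Proof of Theorem 2.* Let $\varepsilon=1/400$. Let $j_t$ be the number of singles in batch $t$, and put $Z_t=S\cdot\mathbf 1[j_t\ge1]$ and $Z=\sum_tZ_t$. Thus $Z$ is the least expected consumption of a fair allocation that admits every single. Call a batch *odd* if it has at least one single and an odd number of couples. This has probability at least $3/8$.

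**Choice of capacity.** We have $\operatorname{Var}Z\le S^22^{-S}T\le9T/8$. By the Chebyshev and Hoeffding inequalities, with probability at least $1-9/32-e^{-2}>1/2$, we have $|Z-\mathbb EZ|\le2\sqrt T$ and at least $T/4$ batches are odd.

Cut the integers into blocks of $\lfloor\varepsilon\sqrt T\rfloor+1$ consecutive values. At most 1602 blocks meet this range of $Z$. For one of them, with largest element $B$, the following event has probability at least $1/3204$:
$$0\le B-Z\le\varepsilon\sqrt T,\quad\text{and at least }T/4\text{ batches are odd}.\tag{6}$$
Moreover $B\ge\frac34ST-2\sqrt T\ge ST/2$.

Condition on an arrival sequence satisfying (6), and let $\Delta$ be the conditional regret. It suffices to show that $\Delta>\varepsilon\sqrt T/S$. Suppose otherwise.

**Small regret forces small fluctuations.** The weight of any allocation is half the sum of the units used and the singles admitted. The benchmark can admit every single and use all $B$ units, by raising the couples' probabilities above $1/2$ in odd batches. So the algorithm rejects at most $2\Delta$ singles in expectation.

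Let $X_t$ be the realized consumption in batch $t$, and let $c_t$ be its mean under the chosen lotteries. Let $\theta_t$ be the rejection probability of a single, with $\theta_t=0$ if $j_t=0$. When $j_t\ge1$, fairness gives
$$c_t\ge j_t(1-\theta_t)+2(S-j_t)(\tfrac12-\theta_t)\ge S-2S\theta_t.$$
Hence $W=\sum_t(Z_t-c_t)^+$ satisfies $\mathbb EW\le4S\Delta\le4\varepsilon\sqrt T$.

Future arrivals are independent of current draws, so the $X_t-c_t$ remain martingale differences under our conditioning. Their sum $M$ satisfies $M\le B-Z+W$. Therefore
$$\mathbb E|M|=2\,\mathbb EM^+\le10\varepsilon\sqrt T,\qquad \mathbb E\sum_t|c_t-Z_t|\le B-Z+2\,\mathbb EW\le9\varepsilon\sqrt T.\tag{7}$$

**Parity forces large fluctuations.** If all singles of an odd batch are admitted, then $X_t\equiv j_t\not\equiv S\pmod 2$, so $|X_t-Z_t|\ge1$. An odd batch thus has $|X_t-c_t|\ge1/2$ unless a single is rejected or $|c_t-Z_t|>1/2$.

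By (7), the expected number of these exceptions is at most $2\Delta+18\varepsilon\sqrt T\le19\varepsilon\sqrt T\le T/16$. With probability at least $1/2$ there are at most $T/8$ exceptions, and then $\sum_t(X_t-c_t)^2\ge T/32$. Lemma 8 and (7) now give
$$\tfrac12\sqrt{T/32}\le30\varepsilon\sqrt T,$$
which is false for $\varepsilon=1/400$. ∎

## 5 An Optimal Fair Algorithm for Large Batches

We now show that no fixed population is harder than Example 2.1, in order of growth, when batches are large.

**Theorem 3.** *Fix a population, $\gamma>0$ and $\underline\rho>0$. There are a constant $C$ and a $\gamma$-fair online algorithm, which does not use $p$, whose regret is at most*
$$C\big(\sqrt{ST}+STe^{-S/C}\big)$$
*for all $S$, $T$ and $B$ with $\min_k\rho_k\ge\underline\rho$. In particular, the regret is $O(\sqrt{ST})$ when $S\ge C\log T$.*

The algorithm solves linear programs whose size may be exponential in $|U|$. Its purpose is to identify the optimal rate.

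Let $\mathcal X$ be the polytope of lotteries $(x_u)_{u\in U}$ that satisfy (1) for every pair of types. Call its vertices $x^j$ *rules*. The zero allocation is one of them. Applied to a vector $n\in\mathbb R_+^U$ of type counts, rule $j$ earns $f_j^\top n$ and consumes $A_jn$. Here $f_j\in[0,1]^U$, and $A_j$ has entries in $[0,\bar b]$.

A *plan* $y$ assigns a distribution $(y_j(n))_j$ over rules to each possible count vector $n$ of a batch. For a distribution $q$ on $U$, let
$$G(q)=\max_y\Big\{\sum_jf_j^\top\mathbb E_q[y_j(n)\,n]\ :\ \sum_jA_j\,\mathbb E_q[y_j(n)\,n]\le S\rho\Big\}.$$

**Algorithm 1 (An epoch of $m$ batches, with estimate $q$).**

1. Compute an optimal plan $y$ for $G(q)$, and put $\bar y_j=\mathbb E_q[y_j(n)]$. Give rule $j$ a bin with *volume* $m\bar y_j$ and *quota* $Q_j=m\,\mathbb E_q[y_j(n)\,n]$. Number the rules so that bin 1 has the largest volume.
2. When a batch with counts $n_t$ arrives, draw a label $j_t\sim y(n_t)$. Pour one unit of volume into bin $j_t$, and pour any overflow into the bins that have room, in order of index. Let $\alpha_{tj}$ be the amount that bin $j$ receives.
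3. Bin $j$ *serves* an amount $\alpha'_{tj}\le\alpha_{tj}$. It serves all it receives until serving more would push some coordinate of $\sum_t\alpha'_{tj}n_t$ above $Q_j$. From then on it serves nothing.
4. Give batch $t$ the fractional allocation $\sum_j\alpha'_{tj}x^j\in\mathcal X$.

The allocations are fair, and they consume at most $\sum_jA_jQ_j\le mS\rho$. Define
$$\mathcal E=\sum_j\Big\|\sum_t\alpha_{tj}n_t-Q_j\Big\|_1,\qquad \delta^2=S\sum_u\big(\sqrt{p_u}-\sqrt{q_u}\big)^2.$$
The next two lemmas are proved in Appendix B.

**Lemma 9.** *Let $p,q$ be arbitrary distributions on $U$. If the arrivals follow $p$, then $\mathbb E\,\mathcal E=O(\sqrt{Sm}+m\sqrt S\,\delta)$. The constant depends only on the numbers of types and rules.*

**Lemma 10.** *Under the assumptions of Theorem 3, the expected weight earned by Algorithm 1 is at least*
$$\frac mT\,\mathbb E[\gamma\text{-FAIR}]-O\big(\sqrt{Sm}+m\sqrt S\,\delta+mSe^{-p_{\min}S/8}\big).$$

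*Proof of Theorem 3.* We first build a fractional allocation. Give batch 1 its best allocation in $\mathcal X$ with budget $S\rho$. This earns at least as much as Algorithm 1 would with $m=1$ and $q=p$.

Split the other batches into epochs $\{2\},\{3,4\},\{5,\dots,8\},\dots$, truncating the last one. In each epoch, run Algorithm 1 with $q$ equal to the empirical distribution of all earlier agents. An epoch of length $m$ has at least $mS$ earlier agents, so
$$\mathbb E\delta^2\le S\sum_u\frac{\mathbb E(q_u-p_u)^2}{p_u}\le\frac{|U|}m.$$
Summing Lemma 10 over the epochs gives fractional regret $O(\sqrt{ST}+STe^{-p_{\min}S/8})$. Total consumption is at most $B$.

It remains to round. Let $\beta=|U||V|\bar b$ and $\zeta=\min\{1,\,2\beta/(\underline\rho\sqrt{ST})\}$. Multiply all lotteries by $1-\zeta$, which preserves fairness.

For each type in a batch, lay out its lottery as disjoint arcs on a circle of length 1. Place its agents at equally spaced points, rotate them by a common uniformly random angle, and assign each agent according to its arc. The marginals are exact, and the number sent to each facility is within 1 of its mean. The cumulative rounding error of each resource is therefore a martingale with increments at most $\beta$ in absolute value.

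If some error exceeds $\beta\sqrt{ST}$, give all later batches the zero allocation. Then no error ever exceeds $2\beta\sqrt{ST}$. If $\zeta<1$, the reserve $\zeta B$ covers this amount, and if $\zeta=1$, nothing is allocated. So the capacities always hold.

By the maximal form of Azuma's inequality, the algorithm stops early with probability at most $Ne^{-S/2}$. Rounding thus costs at most $\zeta ST+NSTe^{-S/2}$, which gives the stated bound. Finally, if $S\ge C\log T$, then $\sqrt{ST}\,e^{-S/C}\le\sqrt S\,e^{-S/(2C)}=O(1)$. ∎

## A Proofs Omitted from Section 3

*Proof of Lemma 4.* All prices lie in $[1-\eta/2,1+\eta/2]$. An agent pays at most $(1+\eta/2)/(1-\eta)$ per unit of value at home, and at least $(1-\eta/2)/(1-2\eta)$ elsewhere. The first number is the smaller. So if the two types receive values $a_H$ and $a_L$, the net value is at most what it would be if these values were obtained at home, namely
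$$a_Hh(1+\eta-\mu_i)+a_L\ell(1-\eta-\mu_{i+1})=\eta\big(a_Hz_ih-a_L(2-z_{i+1})\ell\big).$$
Take $y=(a_H-1)^+/\eta$, or $y=0$ if $h=0$. Since $a_H\le1+\eta$, we have $y\in[0,1]$. If $h>0$, then $a_H\le1+\eta y$. If $\ell>0$, fairness and nonnegativity give $a_L\ge\eta y$. Substituting these bounds gives $\eta z_ih+\eta^2yg$. ∎

*Proof of Lemma 5.* Given the group size $k$, the count $n_H$ is binomial with parameters $k$ and $\pi=(1+\eta)/2$. Moreover $n_H/k=\varphi(R)$, where $\varphi(R)=\pi R/(\pi R+1-\pi)$.

Let $I(R)$ be the Kullback–Leibler divergence of a Bernoulli law with mean $\varphi(R)$ from one with mean $\pi$. This function is smooth, with $I(1)=I'(1)=0$ and $I''(1)>0$. On $[1/2,2]$ we have $\varphi'\asymp1$, $I(R)\asymp(R-1)^2$ and $|I'(R)|=O(|R-1|)$. For a group of class $i$, define
$$\Psi_i(\tau)=\mathbb E\big[e^{-kI(\tau)}\,\mathbf 1[\text{regular}]\big].$$

**Choice of $r$.** A regular group of class 1 has $k\ge14S/30$, so
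$$\tfrac12e^{-SI(\tau)}\le\Psi_1(\tau)\le e^{-14SI(\tau)/30}.\tag{8}$$
Thus $\Psi_1(1)\ge1/2$, and $\Psi_1(2)\le1/T$ for large $C$. By continuity there is $r\in(0,1)$ with
$$\Psi_1(1+r)=\frac{\log T}{\sqrt T}.$$
By (8), $Sr^2\asymp\log T$. Consequently
$$Sr\omega\asymp1,\qquad \omega/r\asymp1/\log T,\qquad r=O(C^{-1/2}),\qquad S\omega\ge\sqrt C.$$

**A local estimate.** Let $|\tau-1|\le2r$, and let $J\subseteq[\tau-\omega,\tau+\omega]$ be an interval of length $|J|\ge\kappa\omega/3$. Fix a regular size $k$. For large $C$, the number $S|J|$ is large, so $J$ contains $\Theta(S|J|)$ attainable values of $R$. By Stirling's formula, each has conditional probability $\Theta(k^{-1/2}e^{-kI(R)})$. Also $k|I(R)-I(\tau)|=O(Sr\omega)=O(1)$. Averaging over $k$ gives
$$\Pr[\text{regular},\ R\in J]\asymp\sqrt S\,|J|\,\Psi_i(\tau).\tag{9}$$
Since $\sqrt S\,\omega=1/\sqrt{\log T}$, taking $\tau=1+r$ proves (a).

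For $i=2,3,4$ we have $|\tau_i-1|\le r+2\omega$. As $r$ and $\omega/r$ are small, Taylor's theorem gives $I(\tau_i)\le\frac76I(1+r)$. Regular groups of these classes have $k\le S/5$. By (8),
$$\Psi_i(\tau_i)\ge\tfrac12e^{-7SI(1+r)/30}\ge\tfrac12\sqrt{\Psi_1(1+r)}=\tfrac12T^{-1/4}\sqrt{\log T}.$$
Together with (9), this proves (b). ∎

*Proof of Lemma 6.* (a) By the choice of $B$, we have $\|\mathbb Ee^1\|_\infty\le1$. The two threshold allocations differ only on groups of class 1 with $R\in[1+r,1+r+\omega)$. By Lemma 5(a) and the bound on irregular groups, a batch has such a group with probability $O(\sqrt{(\log T)/T})$.

Changing the level of such a group changes each coordinate of the seat vector by $O(S)$. By (3), it changes the inner product with $\nu$ by only $O(\omega S)$. Summing over the $T$ batches proves (a).

(b) Write $h_i,\ell_i$ for the statistics of the four groups of a batch, and $y_1$ for the level of the first. By (3),
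$$\nu^\top c_t^\lambda=\sum_{i=1}^4\nu_ih_i+\eta\sum_{i=1}^4\nu_i(h_i-\tau_i\ell_i)^+-\eta\,\frac{2\omega}\lambda\,y_1\ell_1.$$

The first sum consists of $S$ bounded i.i.d. contributions, one per agent. A contribution equals $1/(1+\eta)$ for type $H_1$ and 0 for every type $L_i$. Its variance is therefore at least
$$\frac{1+\eta}4\cdot\frac{1-\eta}2\cdot\frac1{(1+\eta)^2}\ge\frac19.$$

Each $|\nu_i|(h_i-\tau_i\ell_i)$ is a sum of $S$ i.i.d. terms of absolute value at most 2. Taking the positive part does not increase its variance. Finally, $2\omega\ell_1/\lambda\le4\omega S\le\sqrt S$ for large $T$. By the triangle inequality, the standard deviation of $\nu^\top c_t^\lambda$ is at least $(1/3-9\eta)\sqrt S\ge\sqrt S/7$.

For the upper bounds, a centered sum of $S$ bounded i.i.d. terms has $L^3$ norm $O(\sqrt S)$. Also $\|X^+-\mathbb EX^+\|_3\le2\|X-\mathbb EX\|_3$ for every $X\in L^3$. Hence $\nu^\top c_t^\lambda$ has centered $L^3$ norm $O(\sqrt S)$, which bounds both moments. ∎

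*Proof of Lemma 7.* Start from the threshold allocation, whose vector of unused seats is $e^\lambda$ and may have negative entries. Changing the level of a group of class $i$ by $\Delta y$ adds $\eta h\,\Delta y$ to the load of facility $i$ and $\eta\ell\,\Delta y$ to the load of facility $i+1$. Groups in a lower window are at level 0, and groups in an upper window are at level 1. All of them have $\ell\le2h$.

For $i=2,3,4$ in turn, make facility $i$ exactly full by raising levels in the lower window of class $i$ or lowering levels in its upper window. Each correction disturbs only the next facility, by at most twice its own size. The three corrections therefore have sizes at most $\Lambda$, $3\Lambda$ and $7\Lambda$, and the hypothesis makes them possible. Summed over the changed groups,
$$\sum\eta\ell\,|\Delta y|\le22\Lambda.$$

Every changed group has $|g|\le2\kappa\omega\ell$. By (3), it also has $|\nu_ih+\nu_{i+1}\ell|\le2\kappa\omega\ell$. So the total loss, and the absolute change in $\nu^\top(\text{unused seats})$, are each at most $44\kappa\omega\Lambda\le\nu^\top e^\lambda$.

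Facilities 2, 3 and 4 are now exactly full, and $\nu_1=1$. The number of unused seats at facility 1 thus equals $\nu^\top(\text{unused seats})$, which lies in $[0,2\nu^\top e^\lambda]$. The allocation is therefore feasible. Since $\mu_1\le3/2$, identity (2) shows that its weight is at least $D^\lambda-4\nu^\top e^\lambda$. ∎

## B Proofs Omitted from Section 5

*Proof of Lemma 9.* All norms are $\ell_1$ norms. Let $\xi_t=n_t-Sp$ and $y_j^*=\mathbb E_p[y_j(n)]$. Since $\|p-q\|\le2\delta/\sqrt S$, we have
$$\mathbb E_p\|\xi\|^2=O(S),\qquad \mathbb E_q\|\xi\|^2=O\big(S(1+\delta^2)\big).$$

Let $P$ and $P'$ be the laws of the count vector under $p$ and $q$. Squared Hellinger distance is subadditive over products and does not increase under randomized maps. Hence
$$\sum_n\big(\sqrt{P(n)}-\sqrt{P'(n)}\big)^2\le\min\{\delta^2,2\},\qquad \big|\sqrt{y_j^*}-\sqrt{\bar y_j}\big|\le\delta.$$
In particular, $|y_j^*-\bar y_j|\le2\delta$ and $(y_j^*-\bar y_j)^+\le2\delta\sqrt{y_j^*}$.

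The volumes sum to $m$, so every bin ends exactly full. The terms containing $Sp$ therefore cancel, and
$$\sum_t\alpha_{tj}n_t-Q_j=\sum_t\big(\alpha_{tj}-\mathbf 1[j_t=j]\big)\xi_t+\sum_t\big(\mathbf 1[j_t=j]\xi_t-\mathbb E_p[y_j\xi]\big)+m\big(\mathbb E_p[y_j\xi]-\mathbb E_q[y_j\xi]\big).$$
The second term is a centered i.i.d. sum, with expected norm $O(\sqrt{Sm})$. By Cauchy–Schwarz, the third has norm
$$O\big(m\min\{\delta,1\}\sqrt S\,(1+\delta)\big)=O(m\sqrt S\,\delta).$$
The first has norm at most $\sum_to_t\|\xi_t\|$, where $o_t=1-\alpha_{t,j_t}$ is the overflow in period $t$. Let $t^*$ be the period in which bin 1 fills, and let $K_j(t)$ count the labels equal to $j$ up to period $t$. We split the sum at $t^*$.

**Before $t^*$.** All overflow goes to bin 1. The total overflow of batches labeled $j$ is thus at most $(K_j(m)-m\bar y_j)^+$, whose expectation is at most $\sqrt{y_j^*}\,(\sqrt m+2m\delta)$. The overflows and $t^*$ are functions of the labels. Given all labels, a batch labeled $j$ has expected $\|\xi_t\|$ at most $O(\sqrt{S/y_j^*})$, by Cauchy–Schwarz. These periods contribute $O(\sqrt{Sm}+m\sqrt S\,\delta)$ in expectation.

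**At $t^*$.** The expected contribution is at most $\mathbb E\big(\sum_t\|\xi_t\|^2\big)^{1/2}=O(\sqrt{Sm})$.

**After $t^*$.** Since $t^*$ is a stopping time, the expected contribution is $O(\sqrt S)\,\mathbb E[m-t^*]$. After period $t^*$ the total room is $m-t^*$, and none of it is in bin 1. Bin $j\ne1$ has room at most
$$(m\bar y_j-K_j(t^*))^+\le(m-t^*)\bar y_j+|K_j(t^*)-t^*\bar y_j|.$$
Summing over $j\ne1$ and rearranging gives
$$(m-t^*)\,\bar y_1\le\sum_j\max_{t\le m}|K_j(t)-t\bar y_j|.$$
By Doob's inequality, the right side has expectation $O(\sqrt m+m\delta)$. Since $\bar y_1$ is at least the reciprocal of the number of rules, the lemma follows. ∎

*Proof of Lemma 10.* We use one observation twice. Suppose i.i.d. batches $n_1,\dots,n_k$ are given mixtures of rules $(\alpha_{tj})_j$, which may be random and may depend on all batches. Then the plan $y_j(n)=\frac1k\sum_t\mathbb E[\alpha_{tj}\mid n_t=n]$ satisfies
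$$k\,\mathbb E[y_j(n)\,n]=\mathbb E\sum_t\alpha_{tj}n_t.\tag{10}$$
Write $\phi=\sqrt{S/m}+\sqrt S\,\delta$.

**The benchmark.** Take an optimal hindsight allocation, and average the lotteries of each type within each batch. Replace the allocation by zero in every batch from which a type is missing. Each batch now receives a point of $\mathcal X$, so (10) gives
$$\mathbb E[\gamma\text{-FAIR}]\le TG(p)+ST|U|e^{-p_{\min}S}.\tag{11}$$

**The estimate.** Apply Lemma 9 with $p$ and $q$ exchanged, and then use (10). This gives a plan whose value under $q$ is at least $G(p)-O(\phi)$, and whose consumption exceeds $S\rho$ by $O(\phi)$ in each coordinate. Mixing it with the zero rule in proportion $O(\phi/(S\underline\rho))$ makes it feasible. A batch earns at most $S$, so
$$G(q)\ge G(p)-O(\phi).\tag{12}$$

**Unserved volume.** If all poured volume were served, the epoch would earn at least $\sum_jf_j^\top Q_j-\mathcal E=mG(q)-\mathcal E$. Call a batch *typical* if $n_{tu}\ge Sp_u/2$ for every $u$. By the Chernoff bound, a batch is atypical with probability at most $|U|e^{-p_{\min}S/8}$.

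Suppose bin $j$ stops serving because it has reached its quota of type $u$. Its unserved volume then contains exactly $\sum_t\alpha_{tj}n_{tu}-Q_{ju}$ agents of type $u$, counted fractionally. In a typical batch, this type makes up at least a $p_{\min}/2$ share of the agents. Over all bins, the unserved parts of typical batches therefore contain at most $2\mathcal E/p_{\min}$ agents.

Each agent is worth at most 1. The expected weight of the epoch is thus at least
$$mG(q)-(1+2/p_{\min})\,\mathbb E\,\mathcal E-mS|U|e^{-p_{\min}S/8}.$$
Combining this with Lemma 9, (11) and (12) completes the proof. ∎
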